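# The Exact Convexification Parameter for System Reliability with Unbounded Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexification methods for monotone optimization use the substitution $x_j=(1/p)\ln(1-1/y_j)$ with a sufficiently large parameter $p$. We determine how large $p$ must be when the objective is the reliability of a coherent system with independent components and the $x_j>0$ are continuous redundancy levels. The transformed objective is convex on its whole domain if and only if $p$ is at least the maximum weight of a minimal cut, where a component weighs minus the logarithm of its failure probability. At the same threshold it becomes log-convex, and its derivatives of all orders along nonnegative directions become nonnegative. This gives alternating Taylor bounds on subboxes with an explicit error. For systems whose minimal cuts have at most $c$ elements, we characterize the continuous substitutions, common to all subsystem reliabilities, that convexify every such system. We also show that, with equally reliable subsystems, every such reliability polynomial is a mixture of the series-parallel polynomials $(1-(1-r)^c)^k$.

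**Key words:** monotone optimization, convexification, coherent system, minimal cut, log-convexity, complete monotonicity

## 1. Introduction

We study the continuous redundancy allocation problem

$$\begin{array}{lll}(P)&\max& f(x)=R(1-e^{-\gamma_1x_1},\ldots,1-e^{-\gamma_nx_n})\\ &\text{s.t.}& g_i(x)\leqslant b_i,\quad i=1,\ldots,m,\\ && 0<l_j\leqslant x_j\leqslant u_j,\quad j=1,\ldots,n.\end{array}$$

Here $R$ is the reliability function of a coherent system with $n$ subsystems, and the $g_i$ are increasing resource functions. Subsystem $j$ consists of $x_j$ parallel components, each failing with probability $e^{-\gamma_j}<1$. All failures are independent, and the integrality of $x_j$ is relaxed.

Since $f$ is increasing, it is bounded on a box by its value at the upper corner. This bound underlies the polyblock method of Rubinov et al. [7] and is still used in certified reliability computations [6]. Convexification gives a different bound. One substitutes

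$$x_j=t_j(y_j)=\frac1p\ln\Bigl(1-\frac1{y_j}\Bigr),\qquad y\in Y=(-\infty,0)^n,\tag{1}$$

which maps $Y$ onto the positive orthant. If $f_t(y)=f(t(y))$ and the transformed constraints are convex, an upper bound can be read from the vertices of an outer polyhedron. Sun et al. [12] proved that $f_t$ is convex on $t^{-1}([l,u])$ when

$$t_j''/(t_j')^2\geqslant-\sigma/\mu\quad\text{throughout this box, for all } j.\tag{2}$$

Here $\sigma$ is the least eigenvalue of $\nabla^2f$ on $[l,u]$ and $\mu>0$ is the least first partial derivative. Li et al. [5] applied convexification to complex reliability systems.

Sun and Li [11] built (1) into a branch-and-bound method, with an additional scale factor that does not affect convexity. They named the choice of $p$ as one of two computational obstacles. Their code starts from $p=1$ and raises $p$ when a vertex of the outer polyhedron falls inside the feasible region. This test does not certify that the objective is convex. Condition (2) does, but it involves two global minimizations and can demand a value of $p$ exponential in $n$, as Example 2 shows.

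In this paper we ask what the least valid parameter is, and whether it can be read from the network. Let $\mathcal C$ be the family of minimal cuts. We prove that $f_t$ is convex on all of $Y$ exactly when $p$ is at least

$$p^*=\max_{C\in\mathcal C}\sum_{j\in C}\gamma_j.\tag{3}$$

Thus $p^*$ is valid on every box, and no smaller value is valid on all boxes. The number of cuts and the way they overlap play no role.

Much more than convexity holds at $p=p^*$. The function $f_t$ is log-convex, and all its derivatives along nonnegative directions are nonnegative. The corner bound is therefore the first of an alternating sequence of upper and lower Taylor bounds.

The same arguments apply to the class of systems whose minimal cuts have at most $c$ elements. We show that $\ln(1-(1-r)^c)$ is the weakest common coordinate that convexifies the whole class, and that each member satisfies

$$R(r,\ldots,r)=\sum_{k\geqslant0}\pi_k\bigl(1-(1-r)^c\bigr)^k\tag{4}$$

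for a probability distribution $(\pi_k)$ independent of $r$.

The closest results we know for this class concern values or first derivatives. Esary and Proschan [3] bounded $R$ from below by a product over the minimal cuts. Friedgut et al. [4], with an argument credited to Riordan, showed that $(1-R(r,\ldots,r))/(1-r)^c$ is nondecreasing in $r$. Scheder and Tan [9] bounded the average sensitivity, which is the derivative of $R(r,\ldots,r)$ at $r=1/2$, in terms of $c$ and the value there. Samaniego's signature [8] is also a mixture representation, but its terms are $k$-out-of-$n$ systems, which need not belong to the class.

Section 2 proves three lemmas. Section 3 derives the main results, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminary Results

### 2.1. PIVOTAL DECOMPOSITION

Let $J=\{1,\ldots,n\}$. A *system* is a family $\mathcal C$ of nonempty subsets of $J$, none containing another, called its *minimal cuts*. Subsystem $j$ works with probability $r_j$ and fails with probability $q_j=1-r_j$, independently of the others. The reliability $R(r)$ is the probability that every $C\in\mathcal C$ contains a working subsystem. It is nondecreasing, affine in each variable, and positive on $(0,1)^n$.

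We allow subsystems that lie in no cut. We also allow $\mathcal C=\emptyset$, in which case $R\equiv1$.

Let $R^i$ be obtained from $R$ by setting $r_i=1$. It is the reliability function of $\mathcal C^i=\{C\in\mathcal C\mid i\notin C\}$. The pivotal decomposition (see [1]) reads

$$q_i\,\frac{\partial R}{\partial r_i}=R^i-R.\tag{5}$$

Write $a(C)=\sum_{j\in C}a_j$. A vector $a>0$ is a *packing* for $\mathcal C$ if $a(C)\leqslant1$ for every $C\in\mathcal C$. It is then also a packing for each $\mathcal C^i$.

The first lemma says that every cut contains a subsystem of large importance.

LEMMA 1. *Let $a$ be a packing, $C\in\mathcal C$ and $r\in(0,1)^n$. Then some $i\in C$ satisfies*

$$(1-q_i^{1/a_i})\,R^i(r)\geqslant R(r).$$

*Proof.* Put $s_j=q_j^{1/a_j}$. Number the subsystems so that $C=\{1,\ldots,k\}$ and $s_1\leqslant\cdots\leqslant s_k$. Splitting according to the first working member of $C$ and using monotonicity, we get

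$$R\leqslant\sum_{i=1}^kq_1\cdots q_{i-1}(1-q_i)R^i\leqslant V_1\max_{i\in C}\,(1-s_i)R^i,$$

where

$$V_{k+1}=0,\qquad V_i=\frac{1-q_i}{1-s_i}+q_iV_{i+1}.$$

It remains to show that $V_1\leqslant1$.

For $0\leqslant h\leqslant1$, let $\phi_h(s)=(1-s^h)/(1-s)$ on $(0,1)$. This function is at most 1. It is nonincreasing, being the slope of the chord of the concave function $s^h$ between $s$ and 1.

Put $h_i=a_i+\cdots+a_k\leqslant1$. Then $V_k=\phi_{h_k}(s_k)$. If $V_{i+1}\leqslant\phi_{h_{i+1}}(s_{i+1})$, then $s_i\leqslant s_{i+1}$ gives

$$V_i\leqslant\frac{1-s_i^{a_i}}{1-s_i}+s_i^{a_i}\phi_{h_{i+1}}(s_i)=\phi_{h_i}(s_i).$$

By backward induction, $V_1\leqslant\phi_{h_1}(s_1)\leqslant1$. ∎

### 2.2. LOG-CONVEXITY

LEMMA 2. *If $a$ is a packing, then*

$$L(z)=\ln R\bigl(1-(1-e^{z_1})^{a_1},\ldots,1-(1-e^{z_n})^{a_n}\bigr)$$

*is nondecreasing and convex on $Y$.*

*Proof.* Monotonicity is clear. We prove convexity by induction on $|\mathcal C|$, the case $\mathcal C=\emptyset$ being trivial. Discard the subsystems that lie in no cut, so that all $a_j\leqslant1$.

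Put $s_j=1-e^{z_j}$, so that $q_j=s_j^{a_j}$, and write $\partial_j=\partial/\partial z_j$. Fix $d\in\mathbb R^n$ and define

$$M(z)=\sum_{j,k}d_jd_k\,s_js_k\,\partial_j\partial_kL(z).$$

Since $d$ is arbitrary and $s_j>0$, it suffices to prove $M\geqslant0$. We show that $M$ is bounded below and that a negative value can always be decreased at a definite rate.

*Step 1: $M\geqslant-\|d\|_2^2$ on $Y$.* Summing over the working states of the system gives $R=\sum_S e^{\ell_S}$. Each $\ell_S$ is a sum over $j$ of either $\ln r_j$ or $\ln q_j$. Hence $\nabla^2L$ is a weighted average of the diagonal matrices $\nabla^2\ell_S$, plus the covariance matrix of the vectors $\nabla\ell_S$.

As $a_j\leqslant1$, the binomial series expresses $r_j$ as a power series in $e^{z_j}$ with nonnegative coefficients. Thus $(\ln r_j)''\geqslant0$. Also $s_j^2(\ln q_j)''=-a_je^{z_j}\geqslant-1$. The bound follows.

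*Step 2: if $M(z)<0$, then $\partial_iM(z)\geqslant a_i|M(z)|$ for some $i$.* By Lemma 1 there is an index $i$ in some cut for which the function $\chi=e^{z_i}R^i/R$ is at least 1 at the given point. From (5), we have $\partial_iL=(a_i/s_i)(\chi-e^{z_i})$ on $Y$. Equivalently,

$$\chi=1+s_i\Bigl(\frac{\partial_iL}{a_i}-1\Bigr).\tag{6}$$

Let $v_j=s_jd_j$, evaluated at the given point, and let $D$ denote differentiation along the constant vector $v$. At that point,

$$D^2L=M,\qquad Ds_i=-e^{z_i}v_i,\qquad D^2s_i=-e^{z_i}v_i^2,$$

$$\partial_iM=D^2\partial_iL-2e^{z_i}d_i\,D\partial_iL.$$

Differentiating (6) twice therefore gives

$$D^2\chi=\frac{s_i}{a_i}\,\partial_iM-e^{z_i}s_id_i^2(\chi-1)\leqslant\frac{s_i}{a_i}\,\partial_iM.\tag{7}$$

On the other hand, $\ln\chi=z_i+\ln R^i-L$. The system $\mathcal C^i$ has fewer cuts, so $\ln R^i$ is convex in $z$ by induction. Hence

$$D^2\chi\geqslant\chi\,D^2\ln\chi\geqslant-\chi M\geqslant|M|.\tag{8}$$

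Since $s_i<1$, (7) and (8) prove the claim.

*Step 3.* Suppose that $M(z^0)<0$, and choose $0<\epsilon<|M(z^0)|\min_ja_j$. By Step 1, the function

$$M(z)+\epsilon\sum_j(z_j^0-z_j)$$

attains its minimum over the closed set $\{z\mid z\leqslant z^0\}\subset Y$, say at $\bar z$. Then $M(\bar z)\leqslant M(z^0)$. Every coordinate of $\bar z$ can be decreased within this set, so $\partial_iM(\bar z)\leqslant\epsilon$ for all $i$. This contradicts Step 2. ∎

### 2.3. POWER SERIES EXPANSION

LEMMA 3. *Let $a$ be a packing and let $0\leqslant\lambda_j\leqslant\nu_j\leqslant1$ for $j\in J$. Put*

$$q_j=\Bigl(\frac{1-\nu_jw}{1-\lambda_jw}\Bigr)^{a_j},\qquad 0\leqslant w<1.\tag{9}$$

*Then $R=\sum_{k\geqslant0}\pi_kw^k$ on $[0,1)$, with all $\pi_k\geqslant0$.*

*Proof.* We use induction on $|\mathcal C|$, for all $\lambda$ and $\nu$ simultaneously. The case $\mathcal C=\emptyset$ is trivial. Otherwise fix $C\in\mathcal C$. We deform the parameters until all of $C$ has failed. For $\tau\in[0,1]$, set

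$$\lambda_j(\tau)=\begin{cases}\min\{\nu_j,\max\{\lambda_j,\tau\}\},&j\in C,\\ \lambda_j,&j\notin C.\end{cases}$$

Let $H(\tau,w)$ and $H^j(\tau,w)$ be the values of $R$ and $R^j$ when $\lambda(\tau)$ replaces $\lambda$ in (9). The function to be expanded is $H(0,w)$. We have $H(1,w)=0$, because $q_j=1$ for all $j\in C$ when $\tau=1$. Define

$$K(\tau,w)=\prod_{j\in C}\Bigl(\frac{1-\lambda_j(\tau)w}{1-\lambda_jw}\Bigr)^{a_j},\qquad A(\tau)=\{j\in C\mid\lambda_j<\tau<\nu_j\}.$$

Apart from finitely many $\tau$, the derivative $\partial_\tau\ln q_j$ equals $a_jw/(1-\tau w)$ for $j\in A(\tau)$ and vanishes for other $j$. By (5) and direct differentiation,

$$\partial_\tau H=-\frac{w}{1-\tau w}\sum_{j\in A(\tau)}a_j(H^j-H),\qquad \partial_\tau K=-\frac{wK}{1-\tau w}\sum_{j\in A(\tau)}a_j.$$

The terms containing $H$ cancel in $\partial_\tau(KH)$. Integrating and using $K(0,w)=1$, we obtain

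$$H(0,w)=w\int_0^1\frac{K(\tau,w)}{1-\tau w}\sum_{j\in A(\tau)}a_jH^j(\tau,w)\,d\tau.\tag{10}$$

By induction, each $H^j(\tau,\cdot)$ with $j\in C$ is a power series with nonnegative coefficients. For the remaining factor,

$$\ln\frac{K(\tau,w)}{1-\tau w}=\sum_{k\geqslant1}\frac{w^k}{k}\Bigl[\tau^k-\sum_{j\in C}a_j\bigl(\lambda_j(\tau)^k-\lambda_j^k\bigr)\Bigr].$$

Since $\lambda_j(\tau)\leqslant\max\{\lambda_j,\tau\}$, we have $\lambda_j(\tau)^k-\lambda_j^k\leqslant\tau^k$. Each bracket is therefore at least $\tau^k(1-a(C))\geqslant0$, and exponentiation preserves nonnegativity of the coefficients.

The integrand in (10) is thus a power series in $w$ with nonnegative coefficients, which are piecewise continuous in $\tau$. Termwise integration, justified by monotone convergence, completes the proof. ∎

## 3. The Main Results

### 3.1. THE EXACT PARAMETER

Write $D_v^k$ for the $k$th derivative in the direction $v$.

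THEOREM 1. *Let $\mathcal C\ne\emptyset$, $\gamma>0$ and $p>0$, and let $p^*$ be given by (3). The following statements are equivalent.*

(a) $p\geqslant p^*$.

(b) *$f_t$ is convex on $Y$.*

(c) *$\ln f_t$ is convex on $Y$.*

(d) *$D_v^kf_t(y)\geqslant0$ for all $y\in Y$, all $v\geqslant0$ and all $k\geqslant0$.*

*Moreover, if $p<p^*$ and $l>0$, then $f_t$ is nonconvex on $t^{-1}([l,u])$ whenever all $u_j$ are sufficiently large.*

*Proof.* Put $a=\gamma/p$, so that (a) says that $a$ is a packing. Under (1),

$$q_j=e^{-\gamma_jx_j}=\Bigl(\frac{|y_j|}{1+|y_j|}\Bigr)^{a_j}.\tag{11}$$

Assume (a). By (11), $\ln f_t(y)=L(z)$ with $z_j=-\ln(1-y_j)$. Each $z_j$ is convex in $y_j$, so Lemma 2 gives (c). Clearly (c) implies (b).

To derive (d) from (a), we may assume $v>0$ by continuity. Choose $B\geqslant\max_j(1+|y_j|)/v_j$, and for $\theta>0$ put

$$w=\frac B{B+\theta},\qquad \lambda_j=1-\frac{1+|y_j|}{Bv_j},\qquad \nu_j=1-\frac{|y_j|}{Bv_j}.$$

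At the point $y-\theta v$, formula (11) becomes (9). By Lemma 3,

$$f_t(y-\theta v)=\sum_{i\geqslant0}\pi_i\Bigl(\frac B{B+\theta}\Bigr)^i,\qquad\pi_i\geqslant0.$$

The series converges locally uniformly for $\operatorname{Re}\theta>0$, so it can be differentiated termwise. The operator $(-d/d\theta)^k$ gives a nonnegative value on each term. Hence $D_v^kf_t(y-\theta v)\geqslant0$, and letting $\theta\to0$ gives (d).

Now suppose that $p<p^*$, and choose $C\in\mathcal C$ with $a(C)>1$. Set $y_j=-\theta$ for $j\in C$ and $y_j=-\eta$ for $j\notin C$. As $\eta\to0$, the subsystems outside $C$ become perfect. No other minimal cut is contained in $C$, so $f_t(y)$ tends to

$$\psi(\theta)=1-\Bigl(\frac\theta{1+\theta}\Bigr)^{a(C)}.$$

We have $\psi'<0$ on $(0,\infty)$, while $\psi'(\theta)\to0$ as $\theta\to0$. Thus $\psi$ is not convex on any interval $(0,\theta_0)$.

Pointwise limits of convex functions are convex. So, if $v$ is the indicator vector of $C$, then $D_v^2f_t<0$ at points of $Y$ arbitrarily near the origin. Hence (b), (c) and (d) all fail. At these points all $x_j$ are arbitrarily large, which proves the last assertion. ∎

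*Remark 1.* For a single cut, (d) follows from the classical fact that a weighted geometric mean of complete Bernstein functions is a complete Bernstein function (see [10]). The logarithmic expansion used in Lemma 3 is related to the exponential representation of those functions. Identity (10) is what handles overlapping cuts. Note that (d) does not hold coefficient by coefficient in $v$: for two parallel subsystems, $\partial^2f_t/\partial y_1\partial y_2<0$ everywhere.

*Remark 2.* Common constraints impose no further condition on $p$. The function $t_j(y_j)=p^{-1}\int_0^1(s-y_j)^{-1}ds$ is log-convex for every $p>0$. Hence $g_i(t(y))$ is convex whenever $g_i$ is convex and nondecreasing, or is a polynomial with nonnegative coefficients. For such constraints, $p=p^*$ turns $(P)$ and all its subproblems on subboxes into convex maximization problems.

### 3.2. BOUNDS ON SUBBOXES

THEOREM 2. *Let $p\geqslant p^*$ and $[\alpha,\beta]\subset Y$, and put $\delta=\max_j(\beta_j-\alpha_j)/|\beta_j|$. Let $T_k$ be the Taylor polynomial of $f_t$ of degree $k\geqslant0$ at $\beta$. Then*

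$$0\leqslant(-1)^k\bigl(T_k(y)-f_t(y)\bigr)\leqslant\delta^{k+1}\qquad\text{for all }y\in[\alpha,\beta].$$

*Proof.* We may assume $\delta>0$. Put $v=\beta-y\geqslant0$. By Taylor's theorem, some $\xi$ on the segment from $y$ to $\beta$ satisfies

$$(-1)^k\bigl(T_k(y)-f_t(y)\bigr)=\frac{D_v^{k+1}f_t(\xi)}{(k+1)!}.$$

The right side is nonnegative by Theorem 1(d).

For $0<\theta<1/\delta$, the point $\xi+\theta v$ lies in $Y$. Expand $f_t(\xi+\theta v)$ at $\xi$ to order $k+1$. Every term and the remainder are nonnegative, so

$$\theta^{k+1}\frac{D_v^{k+1}f_t(\xi)}{(k+1)!}\leqslant f_t(\xi+\theta v)\leqslant1.$$

Let $\theta\to1/\delta$. ∎

*Remark 3.* The polynomial $T_0=f_t(\beta)$ is the corner bound. The next upper bound, $T_2$, is a quadratic that needs no correction for its remainder. When $\delta<1$, the bounds converge geometrically at a rate independent of $n$ and of the system. For a subbox $[l,u]$ in the original variables, $1+\delta=\max_j(e^{pu_j}-1)/(e^{pl_j}-1)$, so the system enters the error estimate only through $p$.

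### 3.3. SYSTEMS WITH SMALL MINIMAL CUTS

A system has *width at most $c$* if each minimal cut has at most $c$ elements. We now treat the subsystem reliabilities themselves as the variables. Put

$$G(r)=\ln\bigl(1-(1-r)^c\bigr).$$

THEOREM 3. *Let $c\geqslant1$ be an integer, $I$ an interval and $\rho:I\to(0,1)$ continuous. The following statements are equivalent.*

(a) *$G\circ\rho$ is convex on $I$.*

(b) *For every $n$ and every system of width at most $c$, the function $R(\rho(y_1),\ldots,\rho(y_n))$ is log-convex on $I^n$.*

(c) *For every such system, this function is convex.*

(d) *This function is quasiconvex for the system on $2c$ subsystems with two disjoint minimal cuts of size $c$.*

*Proof.* The vector with all $a_j=1/c$ is a packing. With this choice,

$$\ln R(\rho(y_1),\ldots,\rho(y_n))=L\bigl(G(\rho(y_1)),\ldots,G(\rho(y_n))\bigr).$$

Hence (a) implies (b) by Lemma 2. Clearly (b) implies (c), and (c) implies (d).

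Assume (d) and put $\varphi=G\circ\rho$. Give the value $y$ to all variables of one cut and $y'$ to those of the other. Then $\ln R=\varphi(y)+\varphi(y')$, and exchanging $y$ with $y'$ leaves this value unchanged. Quasiconvexity at the midpoint of these two points gives

$$2\varphi\bigl((y+y')/2\bigr)\leqslant\varphi(y)+\varphi(y').$$

As $\varphi$ is continuous, (a) follows. ∎

The last step is a simple instance of the link between quasiconvex sums and convex summands studied by Debreu and Koopmans [2].

Theorem 3 also covers the reliability model in the introduction of [11], where (1) is applied directly to the $r_j$.

COROLLARY 1. *Let $1/2\leqslant\bar r<1$ and $p>0$.*

(i) *If $p\geqslant c/(1-\bar r)$, then $R(t(y))$ is log-convex on $t^{-1}((0,\bar r]^n)$ for every system of width at most $c$.*

(ii) *If $p<(c-1)/(1-\bar r)-2/\bar r$, then for the system in Theorem 3(d) it is not quasiconvex on any box $t^{-1}([\underline r,\bar r]^{2c})$ with $0<\underline r<\bar r$.*

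*Proof.* With $r=t_j(y_j)$, we have $t_j''/(t_j')^2=p\coth(pr/2)$. So $(G\circ t_j)''\geqslant0$ exactly when

$$p\coth\frac{pr}2\geqslant-\frac{G''(r)}{G'(r)}=\frac{c-1}{1-r}+\frac{c(1-r)^{c-1}}{1-(1-r)^c}.\tag{12}$$

The last fraction lies between 0 and $1/r$. The left side lies between $\max\{p,2/r\}$ and $p+2/r$.

For (i), if $r\leqslant1/c$, the right side of (12) is at most $2/r$. If $1/c\leqslant r\leqslant\bar r$, it is at most the convex function $(c-1)/(1-r)+1/r$. The endpoint values of this function are $2c$ and $(c-1)/(1-\bar r)+1/\bar r$, and both are at most $c/(1-\bar r)$. Thus (12) holds on $(0,\bar r]$.

For (ii), (12) fails at $\bar r$ and hence near $\bar r$. Both parts now follow from Theorem 3. ∎

On the diagonal, the coordinate $G$ gives more than convexity. The polynomial $(1-(1-r)^c)^k$ is the reliability of $k$ blocks in series, each made of $c$ parallel subsystems.

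THEOREM 4. *For every system of width at most $c$, there is a unique probability distribution $(\pi_k)_{k\geqslant0}$ such that (4) holds for all $r\in[0,1]$. If every minimal cut has exactly $c$ elements, then $\sum_kk\pi_k=|\mathcal C|$.*

*Proof.* Apply Lemma 3 with $a_j=1/c$, $\lambda_j=0$ and $\nu_j=1$. Then all $q_j$ equal $q=(1-w)^{1/c}$, which gives (4) for $r<1$. Letting $w\to1$ gives $\sum_k\pi_k=1$. Uniqueness is that of power series coefficients.

It follows that

$$\frac{1-R}{q^c}=\sum_{k\geqslant1}\pi_k(1+w+\cdots+w^{k-1}).\tag{13}$$

If all minimal cuts have size $c$, inclusion–exclusion gives $1-R=|\mathcal C|q^c+O(q^{c+1})$. Letting $q\to0$ in (13) yields the mean. ∎

*Remark 4.* Identity (13) contains the monotonicity theorem of [4]. When all minimal cuts have size $c$, Jensen's inequality applied to (4) gives $R\geqslant(1-q^c)^{|\mathcal C|}$, which is the Esary–Proschan bound [3]. For equally reliable subsystems, that bound therefore becomes an identity once the number of cuts is replaced by a suitable random integer with the same mean.

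## 4. Illustrative Examples

EXAMPLE 1. The five-link bridge has minimal cuts

$$\{1,3\},\quad\{2,4\},\quad\{1,4,5\},\quad\{2,3,5\}.$$

Let the component failure probabilities be $0.30$, $0.15$, $0.25$, $0.20$ and $0.10$. Their products over the four cuts are $0.075$, $0.03$, $0.006$ and $0.00375$. Hence

$$p^*=-\ln0.00375\approx5.586.$$

For equal subsystem reliabilities, put $w=1-q^3$. The expansion of Theorem 4 begins

$$R=1-2q^2-2q^3+5q^4-2q^5=\frac29w^2+\frac29w^3+\frac{29}{243}w^4+\cdots.$$

EXAMPLE 2. Connect $N$ bridges in series, take all $\gamma_j=1$, and let the box be $[1,5]^{5N}$. Theorem 1 gives $p^*=3$ for every $N$. We compare this with condition (2).

When all five variables of one bridge equal $x$, let $F(x)$ be its reliability and $E(x)$ the partial derivative of that reliability in the fifth variable. Then

$$E(x)=2(1-e^{-x})^2e^{-3x},\qquad F(1)\approx0.7079,\qquad F(5)\approx0.9999.$$

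Putting the first bridge at 5 and the others at 1 shows that $\mu\leqslant E(5)F(1)^{N-1}$. Since $\partial^2f/\partial x_5^2=-\partial f/\partial x_5$, the opposite choice shows that $-\sigma\geqslant E(1)F(5)^{N-1}$. Thus

$$-\sigma/\mu\geqslant6.5\cdot10^4\cdot1.41^{N-1}.$$

At $x_j=5$, the left side of (2) is at most $p+2/5$. Condition (2) therefore certifies no parameter below $6\cdot10^4\cdot1.41^{N-1}$, although $p=3$ is valid.

## 5. Conclusions

For continuous redundancy allocation with independent components, the least parameter for which (1) convexifies the objective on every box is the maximum weight of a minimal cut. Any upper estimate of this weight is also valid. The same parameter gives log-convexity and Taylor bounds of every order on each subbox. For systems of width at most $c$, series-parallel systems determine the weakest common convexifying coordinate, and their mixtures include all reliability polynomials of the class.

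On a particular bounded box, a parameter below $p^*$ may suffice, and we have not determined the least one. We have also not tested how the bounds of Theorem 2 affect the running time of a branch-and-bound code.
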